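# Moduli of continuity and uniqueness of maxima on small spheres

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\Omega\subset{\bf R}^n$ be a *domain*, by which we mean a bounded connected open set with $C^\infty$ boundary. Let $X=W^{1,2}_0(\Omega)$, with $\langle u,w\rangle=\int_\Omega\nabla u\cdot\nabla w\,dx$, and let $S_r=\{u\in X:\|u\|=r\}$. Given a continuous $f:{\bf R}\to{\bf R}$ of at most linear growth, put
$$F(t)=\int_0^tf(\xi)d\xi,\qquad J(u)=\int_\Omega F(u)dx .$$
The maxima of $J$ on $S_r$ were used by Schechter and Tintarev [13] to study the problem
$$-\Delta u=\lambda f(u)\ \text{ in }\Omega,\qquad u_{|\partial\Omega}=0.\tag{$P_\lambda$}$$

Ricceri [10] proved that the maximum is unique for small $r$ if $f$ is Lipschitzian and $f(0)\neq0$. His abstract theorem, its local version [11] and Polyak's convexity principle [9] require $J'$ to be Lipschitzian near $0$, which forces the same property on $f$. In [12], uniqueness for $(P_\lambda)$ is assumed instead.

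We ask which moduli of continuity $\omega$ of $f$ can replace the Lipschitz condition. We normalize $f(0)=1$.

Our main result is that a convex plane domain has a logarithmic threshold with an exact constant. Let $\tau$ be the torsion function of the domain and $x_0$ its maximum point. The modulus $c/\log(1/t)$ guarantees uniqueness on small spheres if $c<\frac12\sqrt{\det D^2\tau(x_0)}$, and does not if the opposite strict inequality holds (Theorem 2).

For each $n$, a modulus works in all domains of ${\bf R}^n$ exactly when $\int_0^1\omega(t)t^{-3/2}dt<+\infty$ (Theorem 1). In convex domains with $n\geq3$, the condition $\int_0^1\omega(t)^2t^{-1}dt<+\infty$ suffices, and it can be dropped if the symmetry group is irreducible (Theorem 3). The same conditions govern uniqueness for $(P_\lambda)$ with $\lambda$ small (Theorem 4).

The closest earlier work we know is by Cazenave, Escobedo and Pozio [2]. For positive increasing $C^1$ nonlinearities, they relate the regularity of the branch of minimal solutions to its stability. They show that arbitrarily small perturbations of $f$ can make the branch jump if $n\leq2$, in contrast with $n\geq3$. Theorems 1 and 2 measure the roughness needed for non-uniqueness to accumulate at $\lambda=0$, while Theorem 3 is akin to their result for $n\geq3$.

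## 2. The main results

A *modulus* is a continuous, concave, non-decreasing function $\omega:[0,+\infty[\to[0,+\infty[$ vanishing exactly at $0$. Let $\mathcal F_\omega$ be the class of all $f$ with $f(0)=1$ and $|f(s)-f(t)|\leq\omega(|s-t|)$ for $s,t\in{\bf R}$.

We call $\omega$ *admissible for* $\Omega$ if, for each $f\in\mathcal F_\omega$, there is $r_0>0$ such that $J_{|S_r}$ has exactly one global maximum for every $r\in]0,r_0[$.

The torsion function $\tau\in X$ is defined by $-\Delta\tau=1$. When $\Omega$ is convex, $x_0$ denotes its maximum point and $A=-D^2\tau(x_0)$. The *symmetries* of $\Omega$ are the isometries mapping it onto itself.

**THEOREM 1.** - *For each $n\geq1$ and each modulus $\omega$, the following are equivalent:*

*(a) $\int_0^1\omega(t)t^{-3/2}dt<+\infty$;*

*(b) $\omega$ is admissible for every domain of ${\bf R}^n$;*

*(c) $\omega$ is admissible for $\{1<|x|<2\}$ (for $]1,2[$, if $n=1$).*

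**THEOREM 2.** - *Let $\Omega\subset{\bf R}^2$ be a convex domain, $\kappa=\sqrt{\det A}$, and $\omega$ a modulus.*

*(i) If $\limsup_{t\to0^+}\omega(t)\log\frac1t<\frac\kappa2$, then $\omega$ is admissible for $\Omega$.*

*(ii) If $\liminf_{t\to0^+}\omega(t)\log\frac1t>\frac\kappa2$, then it is not.*

**THEOREM 3.** - *Let $\Omega\subset{\bf R}^n$, $n\geq3$, be a convex domain. A modulus $\omega$ is admissible for $\Omega$ in each of the following cases:*

*($\alpha$) $\int_0^1\omega(t)^2t^{-1}dt<+\infty$;*

*($\beta$) the symmetries of $\Omega$ act irreducibly on ${\bf R}^n$, with $x_0$ as origin.*

We rely on two classical results. The first combines the concavity of $\sqrt\tau$ ([8], [4]) with the constant rank theorem ([1], [7]) and Hopf's lemma.

**THEOREM A.** - *If $\Omega$ is a convex domain, then $x_0$ is the only critical point of $\tau$ in $\overline\Omega$, and $A$ is positive definite.*

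For $n=2$, put $Q(x)=\frac12Ax\cdot x$. In the coordinates $t=Q(x)$, $\theta=x/|x|$, one has $dx=\frac{2\pi}\kappa dt\,d\nu$, where
$$d\nu=\frac\kappa{2\pi}\frac{d\theta}{A\theta\cdot\theta}$$
is a probability measure. Let $\nu_t$ be the corresponding measure on the ellipse $\{Q=t\}$. The second result is the plane form of Newton's theorem on ellipsoidal shells (see [5]).

**THEOREM B.** - *The logarithmic potential of $\nu_t$ is constant on $\{Q\leq t\}$.*

Solutions are always weak solutions in $X$. We denote by $\Gamma$ the fundamental solution of $\Delta$, and by $B_\rho$ the ball of radius $\rho$ centred at $0$. Constants $C$ are independent of $f\in\mathcal F_\omega$, of the solution and of the small parameter $\lambda>0$. By $o(1)$ we mean a quantity tending to $0$ with $\lambda$, uniformly in all other variables. Recall that $\omega$ is subadditive and that $\omega(Kt)\leq K\omega(t)$ for $K\geq1$.

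Given $f\in\mathcal F_\omega$ and a solution $u$ of $(P_\lambda)$, we write
$$v=u/\lambda,\qquad g(t)=f(\lambda t),$$
so that $-\Delta v=g(v)$. Since $|f(t)|\leq C(1+|t|)$, for small $\lambda$ we get $\|v\|\leq C$ and, by bootstrap, $|v|\leq C$. Hence $|f(u)-1|\leq C\omega(\lambda)\leq\frac14$, and
$$\tfrac34\lambda\tau\leq u\leq\tfrac54\lambda\tau,\qquad\|v-\tau\|_{W^{2,2n}(\Omega)}\leq C\omega(\lambda).\tag{1}$$
The space $W^{2,2n}(\Omega)$ is compactly embedded in $C^1(\overline\Omega)$.

Five propositions prepare the proofs. The last assertion of the first one is the Lagrangian argument of [10] and [12].

**PROPOSITION 1.** - *Let $f\in\mathcal F_\omega$. For small $r$, the functional $J_{|S_r}$ has global maxima, and each of them solves $(P_\lambda)$ for some $\lambda\in[\frac r{2\|\tau\|},\frac{2r}{\|\tau\|}]$. If $(P_\lambda)$ has only one solution for each small $\lambda>0$, then the maximum is unique for small $r$.*

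PROOF. The functional $J$ is $C^1$ and sequentially weakly continuous, and $J'(0)=\tau$. For small $r$, we have $\frac12\|\tau\|\leq\|J'\|\leq2\|\tau\|$ on $\{\|u\|\leq r\}$. So the maxima of $J$ on this ball lie on $S_r$ and satisfy $u=\lambda J'(u)$, with $\lambda=r/\|J'(u)\|$.

If $u$ is the only solution of $(P_\lambda)$, it is the only global minimum of the coercive functional $\frac12\|\cdot\|^2-\lambda J$. This functional takes the same value at all global maxima of $J_{|S_r}$, which therefore coincide. $\triangle$

**PROPOSITION 2.** - *Assume that there are $q<1$ and $\lambda_0>0$ such that*
$$\int_\Omega g'(v)w^2dx\leq q\|w\|^2\qquad\text{for all }w\in C_c^\infty(\Omega)\tag{2}$$
*whenever $f\in\mathcal F_\omega\cap C^\infty$, $\lambda\in]0,\lambda_0]$ and $u$ is a solution of $(P_\lambda)$ invariant under the symmetries of $\Omega$.*

*Then there is $\lambda_1>0$ such that, for each $f\in\mathcal F_\omega$ and $\lambda\in[0,\lambda_1]$, problem $(P_\lambda)$ has exactly one solution $u_\lambda$, and $\lambda\mapsto u_\lambda\in X$ is Lipschitzian. In particular, $\omega$ is admissible for $\Omega$.*

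PROOF. Decrease $\lambda_0$ so that (1) holds, and first let $f$ be smooth. The pairs $(\lambda,u)$, with $\lambda\in[0,\lambda_0]$ and $u$ an invariant solution, form a compact subset of ${\bf R}\times C^{2,1/2}(\overline\Omega)$. By (2) and the implicit function theorem, this set is locally a $C^1$ graph over $\lambda$. So the branch $u_\lambda$ issuing from $(0,0)$ extends to $[0,\lambda_0]$. Differentiating the equation in $\lambda$, we get
$$(1-q)\|\dot u_\lambda\|^2\leq\int_\Omega f(u_\lambda)\dot u_\lambda\,dx,$$
whence $\|\dot u_\lambda\|\leq C$.

Any $f\in\mathcal F_\omega$ is a uniform limit of smooth members of $\mathcal F_\omega$: mollify and add a constant. Their branches are equi-Lipschitzian in $X$ and bounded in $W^{2,2n}$. The Ascoli-Arzelà theorem gives a branch $u_\lambda$ for $f$ which is Lipschitzian in $X$ and continuous in $C^1(\overline\Omega)$.

Uniqueness follows by a variant of Serrin's sweeping method. Let $u$ be any solution of $(P_\lambda)$, with $0<\lambda\leq\lambda_1:=\lambda_0/2$. For $\mu\in]\lambda,2\lambda]$, put $e(\mu)=\max_{\overline\Omega}(u-u_\mu)\geq0$. By (1), $e(2\lambda)=0$.

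If $e(\mu)>0$, the maximum is attained in $\Omega$. At that point the continuous function $\Delta(u-u_\mu)=\mu f(u_\mu)-\lambda f(u)$ cannot be positive. Hence
$$\lambda\omega(e(\mu))\geq\tfrac34(\mu-\lambda).$$
This inequality and the equation $e(\mu)=0$ define two disjoint relatively closed sets covering $]\lambda,2\lambda]$. Thus $e\equiv0$, and $u\leq u_\lambda$. The same argument for $\max(u_\mu-u)$, $\mu\in[\lambda/2,\lambda[$, gives $u\geq u_\lambda$. Admissibility follows from Proposition 1. $\triangle$

Below, $\omega'$ is the right derivative of $\omega$.

**PROPOSITION 3.** - *There is a bounded non-decreasing $f\in\mathcal F_\omega$ with the following property. If $J_{|S_r}$ has a unique global maximum for all small $r$, then, for some arbitrarily small $\lambda>0$, there are $\varepsilon>0$ and a solution $u$ of $(P_\lambda)$, invariant under the symmetries of $\Omega$, such that, with $m=\max u$,*
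$$\lambda\int_{\{0<m-u<\varepsilon\}}\omega'(m-u)w^2dx\leq\|w\|^2\quad\text{for all }w\in X\text{ with }\langle u,w\rangle=0.\tag{3}$$

PROOF. For $k\geq1$, let $m_k=2^{-k}$ and choose $\varepsilon_k\in]0,m_k/4]$ with $\omega(\varepsilon_k)\leq2^{-k}\omega(m_k/4)$. Put
$$f(t)=1+\sum_{k\geq1}\Big[\omega(\varepsilon_k)-\omega\big(\min\{(m_k-t)^+,\varepsilon_k\}\big)\Big].$$
The $k$-th term has modulus $\omega$ and varies only on $[m_k-\varepsilon_k,m_k]$. If $[s,t]$ meets at least two of these intervals and $k$ is the least index involved, then $t-s\geq m_k/4$. In that case
$$f(t)-f(s)\leq\sum_{j\geq k}\omega(\varepsilon_j)\leq\omega(t-s).$$
So $f\in\mathcal F_\omega$.

Suppose that the maximum on $S_r$ is unique for small $r$. It is then invariant. By compactness, it depends continuously on $r$ in $C(\overline\Omega)$, and by (1) and Proposition 1 its supremum is comparable with $r$. So, for each large $k$, there is $r\leq Cm_k$ for which the maximum $u$ satisfies $\max u=m_k$.

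Let $\langle u,w\rangle=0$ and $u^s=(1-s^2\|w\|^2/r^2)^{1/2}u+sw\in S_r$. Since $J(u^s)\leq J(u)$ and $\langle u,u^s-u\rangle=-\frac12\|u^s-u\|^2$, we have
$$\lambda\int_\Omega\big[F(u^s)-F(u)-f(u)(u^s-u)\big]dx\leq\tfrac12\|u^s-u\|^2.$$
The integrand is non-negative, $F$ being convex. Dividing by $s^2$ and letting $s\to0$, we obtain (3) with $\varepsilon=\varepsilon_k$ from Fatou's lemma. $\triangle$

Now let $\Omega$ be convex, $n\geq2$, and let $y\in\Omega$ be a critical point of $v$. By (1) and Theorem A, $y=x_0+o(1)$. Put
$$U(x)=v(y)-v(y+x),\qquad h(t)=g(v(y)-t)-g(v(y)),$$
$$p=x\cdot\nabla U,\qquad z=p-2U,\qquad\sigma(\rho)=\rho+\rho\int_\rho^1\frac{\omega(\lambda s)}{s^2}ds.$$
Thus $\Delta U=g(v(y))+h(U)$ and $|h(t)|\leq\omega(\lambda|t|)$. For $\rho\leq\frac12$, we have $\frac12\omega(\lambda\rho)\leq\sigma(\rho)\leq\rho+\omega(\lambda)$.

We follow the quadratic part of $U$ from scale to scale, as is done in [3] under the Dini condition. In general, continuity of $f$ does not bound the second derivatives of a solution [6]. Near a non-degenerate maximum, however, a cancellation allows us to replace $\omega$ by $\omega^2$ in the Dini condition.

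**PROPOSITION 4.** - *Let $\Omega$ be convex and $n\geq2$. Assume either ($\alpha$), or ($\beta$) with $u$ invariant and $y=x_0$. Then there is $R>0$ such that, for small $\lambda$, there are symmetric matrices $A_\rho$, $0<\rho\leq R$, of trace $g(v(y))$, satisfying*
$$\big\|\rho^{-2}U(\rho x)-\tfrac12A_\rho x\cdot x\big\|_{W^{2,2n}(B_1)}\leq C\sigma(\rho),\tag{4}$$
$$|A_{K\rho}-A_\rho|\leq C\sigma(K\rho)\log K\quad(1\leq K\leq R/\rho),\qquad A_\rho=A+o(1).\tag{5}$$

PROOF. Fix $R_0\in]0,\frac14]$ with $4R_0<{\rm dist}(x_0,\partial\Omega)$. For $\rho\leq R_0$, put
$$N_\rho=\Gamma*(h(U){\bf 1}_{B_{2\rho}}),\qquad A_\rho=D^2(U-N_\rho)(0).$$
The function $U-N_\rho$ has constant Laplacian $g(v(y))=1+o(1)$ in $B_{2\rho}$. Moreover, $U-N_{R_0}$ differs from $\tau(x_0)-\tau(x_0+\cdot)$ by $o(1)$ uniformly in $B_{2R_0}$, and hence in $C^3(\overline B_{R_0})$. Thus $A_{R_0}=A+o(1)$.

Since $|h(U(x))|\leq C\omega(\lambda|x|)$, we have $|D^3(U-N_\rho)|\leq C\sigma(\rho)/\rho$ in $B_\rho$. The Calderón-Zygmund inequality gives $\|D^2N_\rho\|_{L^{2n}}\leq C\rho^{1/2}\omega(\lambda\rho)$. These estimates bound the second derivatives of the function in (4). As that function vanishes at $0$ together with its gradient, (4) follows for $\rho\leq R_0$. Next,
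$$A_\rho=A_{R_0}+\int_{|\theta|=1}D^2\Gamma(\theta)\int_{2\rho}^{2R_0}h(U(r\theta))\frac{dr}r\,d\theta,\tag{6}$$
which gives the first part of (5).

It remains to show that $A_\rho=A+o(1)$. In case ($\beta$), the matrices $A_\rho$ and $A$ commute with the symmetries. So they are scalar, and it suffices to compare their traces.

In case ($\alpha$), let $a$ be the least eigenvalue of $A$. By (4), we can fix $R\leq R_0$ so that, for small $\lambda$, the condition
$$|A_s-A|\leq a/2\quad\text{for all }s\in[\rho,R]\tag{7}$$
implies $|x|^2/C\leq U(x)\leq C|x|^2$ for $\rho\leq|x|\leq R$. Also, (4) gives $|z(x)|\leq C|x|^2\sigma(|x|)$. Along each ray,
$$\frac1r=\frac{\partial_rU}{2U}-\frac z{2rU}.$$
Hence, under (7),
$$\left|\int_\rho^Rh(U(r\theta))\frac{dr}r-\frac12\int_{\rho^2}^{R^2}h(t)\frac{dt}t\right|\leq C\omega(\lambda)+C\int_0^R\omega(\lambda r)\sigma(r)\frac{dr}r .$$
By Fubini's theorem and the monotonicity of $\omega$, the right-hand side is at most
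$$C\omega(\lambda)+C\int_0^\lambda\omega(s)^2\frac{ds}s=o(1).$$
The integral in $t$ does not depend on $\theta$, and $D^2\Gamma$ has mean zero on the unit sphere. Changing the limits $\rho,R$ into $2\rho,2R_0$ costs $o(1)$. So (6) and (7) imply $|A_\rho-A|=o(1)$, uniformly in $\rho$. Since $A_R=A+o(1)$ and $A_\rho$ is continuous in $\rho$, condition (7) holds for every $\rho\in]0,R]$ when $\lambda$ is small. $\triangle$

In the situation of Proposition 4, we move the origin to $y$. From (4) and (5),
$$|\nabla U(x)-Ax|\leq(C|x|+o(1))|x|\qquad(|x|\leq R).\tag{8}$$
Together with (1) and Theorem A, this gives $|\nabla U|\geq|x|/C$ throughout $\Omega$. If $f$ is smooth, then
$$g'(v)=-h'(U)=-\nabla(h(U))\cdot\frac{\nabla U}{|\nabla U|^2}.$$
Integrating by parts, with no contribution from the origin since $h(0)=0$, we get
$$\left|\int_\Omega g'(v)\psi\,dx\right|\leq C\omega(\lambda)\int_\Omega\left(\frac{|\nabla\psi|}{|x|}+\frac{|D^2U||\psi|}{|x|^2}\right)dx\qquad(\psi\in C_c^\infty(\Omega)).\tag{9}$$

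For $n=2$, write $Mw(t)=\int w\,d\nu_t$. For a function $b$ of one variable, write $\hat b(t)=\frac1t\int_0^tb(s)ds$.

**PROPOSITION 5.** - *For each continuous $b$ on $[0,+\infty[$ there is $N=N[b]\in C^1({\bf R}^2)$ such that*
$$\Delta N=b(Q),\qquad|N(x)|\leq C|x|^2\max_{[0,Q(x)]}|b|,\qquad\kappa\big(M(x\cdot\nabla N-2N)\big)'=b-\hat b .$$
*Moreover, for each compactly supported Lipschitzian $w$,*
$$4\pi\int_0^{+\infty}t\,|(Mw)'(t)|^2dt\leq\int_{{\bf R}^2}|\nabla w|^2dx.\tag{10}$$

PROOF. Put
$$N(x)=\int_{\{Q(\xi)<Q(x)\}}\big(\Gamma(x-\xi)-\Gamma(\xi)\big)b(Q(\xi))d\xi .$$
The bound on $N$ follows by scaling. By Theorem B, the set of integration can be enlarged to any $\{Q<T\}$ with $T\geq Q(x)$. Hence $\Delta N=b(Q)$.

Evaluating at the origin, we see that $\Gamma*\nu_t=\frac1{4\pi}\log t+c_0$ on $\{Q\leq t\}$, with $c_0$ independent of $t$. Fubini's theorem then gives
$$MN(t)=\frac1{2\kappa}\int_0^tb(s)\log\frac ts\,ds,\qquad(MN)'=\frac{\hat b}{2\kappa}.$$
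Since $M(x\cdot\nabla N)=2t(MN)'$, the third property follows.

Let $\phi\in C_c^\infty(]0,+\infty[)$ and $\Pi=N[\phi']$. Up to a constant, $\Pi$ is the potential of a compactly supported density of total mass zero. So
$$\int\nabla\Pi\cdot\nabla w\,dx=\frac{2\pi}\kappa\int\phi\,(Mw)'dt,$$
and this also holds for $w=\Pi$, giving $\int|\nabla\Pi|^2dx=\pi\kappa^{-2}\int\phi^2t^{-1}dt$. By the Cauchy-Schwarz inequality,
$$\left(\int\phi\,(Mw)'dt\right)^2\leq\frac1{4\pi}\int\frac{\phi^2}tdt\int|\nabla w|^2dx .$$
As $\phi$ is arbitrary, (10) follows. $\triangle$

*Proof of Theorem 1.* Assume (a). To prove (b), we verify (2) by a device in the spirit of van der Corput's lemma. Condition (a) implies $\omega(t)\leq C\sqrt t$ on $[0,1]$. So (1) and the Schauder estimates give $\|v-\tau\|_{C^2(\overline\Omega)}=o(1)$.

Subscripts on $\tau$, $v$ and $\psi$ will denote partial derivatives. The relatively open sets $\{\tau_{ii}<-\frac1{2n}\}$, $1\leq i\leq n$, cover $\overline\Omega$. Take a subordinate smooth partition of unity $\chi^1,\dots,\chi^n$. For small $\lambda$, we have $v_{ii}\leq-\frac1{3n}$ on the support of $\chi^i$.

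Fix $i$ and put $\psi=\chi^iw^2$, so that $\int|\psi_i|dx\leq C\|w\|^2$. For $\varepsilon>0$,
$$\frac1{3n}\int\frac{\psi\,dx}{v_i^2+\varepsilon^2}\leq\int\frac{|v_{ii}|\psi\,dx}{v_i^2+\varepsilon^2}=\frac1\varepsilon\int\psi_i\arctan\frac{v_i}\varepsilon\,dx\leq\frac C\varepsilon\|w\|^2 .$$
For $\phi\in C^1({\bf R})$, write
$$\phi'(v)=\frac{v_i\,\partial_i(\phi(v))}{v_i^2+\varepsilon^2}+\frac{\varepsilon^2\phi'(v)}{v_i^2+\varepsilon^2}.$$
Multiply by $\psi$, integrate the first term by parts and sum over $i$. This gives
$$\left|\int\phi'(v)w^2dx\right|\leq C\big(\varepsilon^{-1}\sup|\phi|+\varepsilon\sup|\phi'|\big)\|w\|^2.\tag{11}$$
Let $g_k$, $k\geq0$, be the mollification of $g$ at scale $2^{-k}$. Then $|g_k-g|\leq\omega(2^{-k}\lambda)$ and $|g_k'|\leq C2^k\omega(2^{-k}\lambda)$. We estimate $g_0'$ directly and apply (11) to $\phi=g_{k+1}-g_k$, with $\varepsilon=2^{-k/2}$. Summing, we get
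$$\left|\int g'(v)w^2dx\right|\leq C\|w\|^2\sum_{k\geq0}2^{k/2}\omega(2^{-k}\lambda)\leq C\|w\|^2\sqrt\lambda\int_0^{2\lambda}\frac{\omega(t)}{t^{3/2}}dt .$$
So Proposition 2 yields (b), which contains (c).

Assume (c), and take $u$ from Proposition 3. It is a $C^2$ function of $|x|$. Its second derivative at a radius $\rho_0$ where $u=m$ equals $-\lambda f(m)<0$. Thus $0<m-u\leq K(|x|-\rho_0)^2$ for some $K$ and all $|x|\neq\rho_0$ close to $\rho_0$.

Take $w\in C_c^\infty(\Omega)$ equal to $1$ near $\{|x|=\rho_0\}$. Subtracting a bump supported elsewhere, we can arrange that $\langle u,w\rangle=\lambda\int f(u)w\,dx=0$. Since $\omega'$ is non-increasing, (3) shows that $\omega'(Ks^2)$ is integrable near $s=0$. This means that $\int_0^1\omega'(t)t^{-1/2}dt<+\infty$, and (a) follows by Fubini's theorem. $\triangle$

*Proof of Theorem 2.* To prove (i), fix $c$ with $\limsup_{t\to0^+}\omega(t)\log\frac1t<c<\frac\kappa2$. Condition ($\alpha$) holds, so Proposition 4 applies at a maximum point $y$ of $v$, which we take as origin. Let $f$ be smooth, and let $w\in C_c^\infty(\Omega)$ with $\|w\|=1$. We show that, for each small $\eta>0$,
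$$\int_\Omega g'(v)w^2dx\leq\frac{2c}\kappa+C\eta+o(1).\tag{12}$$
Here $C$ does not depend on $\eta$, while $o(1)$ and the required smallness of $\lambda$ may. By Proposition 2, this suffices.

*Level set coordinates.* Take $\zeta\in C_c^\infty(B_1)$ equal to $1$ on $B_{1/2}$. Put
$$\Psi(x)=\big(U(x)/Q(x)\big)^{\zeta(x/\eta)/2}\,x\qquad(0<|x|<\eta),$$
and $\Psi(x)=x$ elsewhere. By (8), $|D\Psi-I|\leq C\eta$. So $\Psi$ is a bi-Lipschitzian map of the plane onto itself which preserves rays. On $B_{\eta/2}$, we have
$$Q\circ\Psi=U,\qquad|D\Psi(x)-I|\leq C|x|+o(1).$$
Choose $T=\eta^2/C$ so that $\{Q\circ\Psi\leq T\}\subset B_{\eta/2}$. On this set we use the coordinates $t=U(x)$, $\theta=x/|x|$, and we write $\bar\phi=M(\phi\circ\Psi^{-1})$ for the $\nu$-mean of a function $\phi$ at fixed $t$. Since $\partial_t=p^{-1}x\cdot\nabla$, we have
$$dx=\frac{2\pi}\kappa\,j\,dt\,d\nu,\qquad j=\frac{2Q}p=1+O(\eta),\qquad j_t=-\frac jp\,z_t,\qquad p=2t(1+O(\eta)).$$

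Put $\ell(t)=\log\frac1{\lambda t}$. On $]0,1]$, we have $1/\ell=o(1)$ and $|h|,|\hat h|\leq c/\ell$. Since $\ell(\rho)\leq\ell(s)(1+\log\frac s\rho)$ for $\rho\leq s\leq1$, we also have
$$\sigma(\rho)\leq\rho+2c/\ell(\rho).\tag{13}$$

By (10), applied to $w\circ\Psi^{-1}$,
$$E:=\int_0^Tt\,\bar w'^2dt\leq\frac{1+C\eta}{4\pi}.$$
The trace inequality bounds $|\bar w(T)|$ by a constant $C_\eta$ depending on $\eta$. Hence $\bar w(t)^2\leq C_\eta\log\frac1t$ on $]0,T]$. Put
$$H:=\int_0^T\frac{\bar w^2}{t\ell^2}dt .$$
As $(1/\ell)'=1/(t\ell^2)$, integration by parts gives $H\leq2\sqrt{HE}+o(1)$. Thus $H\leq4E+o(1)$.

For $0<s\leq T/2$, let $D_s=\{s\leq t\leq2s\}$, and let $\|\cdot\|_s$ be the norm of $L^2(D_s,t^{-1}dt\,d\nu)$. Put
$$e_s^2=\int_{D_s}|\nabla w|^2dx,\qquad m_s=\max_{[s,2s]}|\bar w|,\qquad\delta_s=\sqrt s+\frac1{\ell(s)}.$$
The sets $\Psi(D_s)$ are dilations of a fixed ring. So the Sobolev-Poincaré inequality, (4) and (13) give
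$$\|tw_t\|_s\leq Ce_s,\qquad\|(w-\bar w)^2\|_s\leq Ce_s^2,\qquad\|z_t\|_s\leq C\delta_s.\tag{14}$$
All sums below run over $s=2^{-k}T$, $k\geq1$. Since $m_s^2\leq C\int_s^{2s}\bar w^2t^{-1}dt+Ce_s^2$, the bounds on $H$ and $\bar w$ yield
$$\sum e_s^2\leq1,\qquad\sum\frac{m_s^2}{\ell(s)^2}\leq C,\qquad\sum\frac{s^{1/4}m_s^2}{\ell(s)}=o(1).\tag{15}$$

*The principal term.* Let $\chi(t)\in[0,1]$ be smooth, equal to $1$ for $t\leq T/2$ and to $0$ for $t\geq3T/4$. We regard it as a function on the plane through $t=Q\circ\Psi$. By (9) and (1), $\int g'(v)(1-\chi)w^2dx=o(1)$.

In the remaining part, we integrate $g'(v)=-h'(t)$ by parts in $t$. The term containing $\chi'$ is $o(1)$, and so
$$\int_\Omega g'(v)w^2dx=\frac{2\pi}\kappa(I_1+I_2)+o(1),$$
where
$$I_1=2\iint h\chi\,jww_t\,dt\,d\nu,\qquad I_2=-\iint h\chi\,\frac jp\,z_tw^2\,dt\,d\nu .$$
By (14) and (15), replacing $jw$ with $\bar w$ in $I_1$ costs at most
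$$C\sum\frac{(\eta m_s+e_s)e_s}{\ell(s)}\leq C\eta+o(1).$$
The resulting integral is $2\int h\chi\bar w\bar w'dt\leq2c\sqrt{HE}$. Therefore
$$I_1\leq\frac c\pi+C\eta+o(1).$$
To obtain (12), it remains to prove that $I_2\leq C\eta+o(1)$.

*The second term.* A bound on $|I_2|$ would spoil the constant, so we determine its sign up to small errors. Replacing $tjw^2/p$ with $\bar w^2/2$ costs at most
$$C\sum\frac{\delta_s}{\ell(s)}\big(e_s^2+e_sm_s+\eta m_s^2\big)\leq C\eta+o(1),$$
where we used (14), (15) and $\delta_s\leq C\eta+o(1)$. Thus
$$I_2\leq-\frac12\int_0^Th\chi\,\bar w^2\,\bar z'\,\frac{dt}t+C\eta+o(1).$$
We claim that
$$\int_s^{2s}\big|\kappa\bar z'-(h-\hat h)\big|\frac{dt}t\leq\frac{o(1)}{\ell(s)}+Cs^{1/4}\qquad(0<s\leq T/2).\tag{16}$$
Grant this for the moment. By (15), we may replace $\kappa\bar z'$ with $h-\hat h=t\hat h'$ at a cost $o(1)$. Since
$$h\hat h'=t\hat h'^2+\tfrac12(\hat h^2)'\geq\tfrac12(\hat h^2)',$$
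a further integration by parts gives
$$I_2\leq\frac1{4\kappa}\int_0^T\hat h^2(\chi\bar w^2)'dt+C\eta+o(1).$$
The last integral is at most $o(1)(1+\sqrt{HE})$, because $\hat h^2\leq c^2/\ell^2$. This proves (12).

*Proof of the claim.* If $s^{1/4}\ell(s)\geq1$, then $\delta_s\leq2s^{1/4}$, and (16) follows from (14). So consider any sequence of data $(f,\lambda,u,s)$, indexed by $k$, with $\lambda\to0$ and $s^{1/4}\ell(s)<1$. We must show that the left-hand side of (16), multiplied by $\ell(s)$, tends to $0$.

Put $\rho=\sqrt s$ and $L=\ell(s)$. Then $L\to+\infty$ and $\rho L\to0$. Define
$$h_k(t)=Lh(st),\qquad\Psi_k(x)=\frac{\Psi(\rho x)}\rho,\qquad V_k(x)=L\left(\frac{U(\rho x)}{\rho^2}-\frac12A_\rho x\cdot x\right),\qquad V_k^*=N[h_k].$$
On each bounded set, $D\Psi_k\to I$ uniformly and, for large $k$,
$$\Delta V_k=h_k(Q\circ\Psi_k),\qquad\Delta V_k^*=h_k(Q).$$
For each $K\geq1$, we have $\limsup_k\max_{[0,K]}|h_k|\leq c$ and, by (13), $\limsup_kL\sigma(K\rho)\leq4c$. So, by (4), (5) and Proposition 5, the sequences $V_k$ and $V_k^*$ are bounded in $W^{2,4}(B_K)$ for large $k$, and
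$$\limsup_k\,\sup_{B_K}\big(|V_k|+|V_k^*|\big)\leq CK^2(1+\log K).$$
A change of variables shows that $\Delta(V_k-V_k^*)\to0$ in the sense of distributions. Every $C^1_{\rm loc}$ limit point of $V_k-V_k^*$ is therefore an entire harmonic function of less than cubic growth. It vanishes at $0$ together with its gradient, so it is a quadratic form and is annihilated by $x\cdot\nabla-2$.

Put
$$z_k=x\cdot\nabla V_k-2V_k,\qquad z_k^*=x\cdot\nabla V_k^*-2V_k^*,\qquad d_k=z_k\circ\Psi_k^{-1}-z_k^* .$$
We have shown that $z_k-z_k^*\to0$ locally uniformly. The $z_k$ are locally equicontinuous, so $d_k\to0$ locally uniformly. Also, $d_k$ is bounded in $W^{1,2}_{\rm loc}$.

For $\phi\in W_0^{1,2}(B_K)$ and large $k$,
$$\int\nabla z_k\cdot\nabla\phi\,dx=\int h_k(Q\circ\Psi_k)(2\phi+x\cdot\nabla\phi)dx,$$
and $z_k^*$ satisfies the same identity with $Q$ in place of $Q\circ\Psi_k$. Use $\phi\circ\Psi_k$ in the first identity, change variables and subtract the second. We find
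$$\left|\int\nabla d_k\cdot\nabla\phi\,dx\right|\leq\varepsilon_k\|\nabla\phi\|_{L^2},$$
with $\varepsilon_k\to0$ independent of $\phi$. Taking for $\phi$ the product of $d_k$ and the square of a cut-off function, we conclude that $\nabla d_k\to0$ in $L^2_{\rm loc}$. In particular, $\int_1^2|(Md_k)'|dt\to0$. But $z_k(x)=Ls^{-1}z(\rho x)$, so Proposition 5 gives
$$\kappa(Md_k)'(t)=L\big(\kappa\bar z'-h+\hat h\big)(st).$$
This proves (16), and hence (i).

To prove (ii), fix $c,c'$ with $\frac\kappa2<c'<c<\liminf_{t\to0^+}\omega(t)\log\frac1t$. For small $t_0>0$, the function
$$\omega_0(t)=\frac c{\log(1/\min\{t,t_0\})}$$
is a modulus, satisfies ($\alpha$), and does not exceed $\omega$. If $\omega$ were admissible, so would be $\omega_0$.

Take $u$ from Proposition 3, applied to $\omega_0$, with $\lambda$ small. Put the origin at a maximum point of $u$, so that $m-u=\lambda U$. By (8), the ratio $U/Q$ is as close to $1$ as we wish near the origin. Since $\omega_0'(t)=c/(t\log^2t)$ for small $t$, in some punctured disc we have
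$$\lambda\omega_0'(m-u)\geq\frac{c'}{4Q(x)\log^2|x|}.$$
The mean of the right-hand side over the circle $|x|=r$ is $\frac{c'}{2\kappa}\frac1{r^2\log^2r}$, and $\frac{c'}{2\kappa}>\frac14$.

On every half-line $]s_0,+\infty[$, $s_0>0$, the constant in Hardy's inequality $\int\phi'^2ds\geq\frac14\int\phi^2s^{-2}ds$ is optimal. Taking $s=\log\frac1r$, we find two smooth radial functions with disjoint compact supports in the punctured disc, each violating the inequality in (3). Every non-trivial linear combination of them violates it too. One such combination is orthogonal to $u$, a contradiction. $\triangle$

*Proof of Theorem 3.* We verify (2). In case ($\beta$), $x_0$ is a critical point of every invariant solution. So Proposition 4 applies in both cases.

Extend $w$ by zero and put $D=B_\rho\setminus B_{\rho/2}$. By (1), (4) and (5), we have $\|D^2U\|_{L^{2n}(D\cap\Omega)}\leq C\rho^{1/2}$ for every $\rho>0$. The Hölder and Sobolev inequalities, rescaled to $D$, give
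$$\int_{D\cap\Omega}\frac{|D^2U|w^2}{|x|^2}dx\leq C\int_D\left(|\nabla w|^2+\frac{w^2}{|x|^2}\right)dx .$$
Sum over dyadic $\rho$ and use Hardy's inequality, which is available since $n\geq3$. Then (9), with $\psi=w^2$, yields $|\int g'(v)w^2dx|\leq C\omega(\lambda)\|w\|^2$, and Proposition 2 applies. $\triangle$

**REMARK 1.** - For an ellipse with semi-axes $a$ and $b$, the threshold in Theorem 2 is $\frac{ab}{2(a^2+b^2)}$. For a disc it is $\frac14$.

No plane domain, convex or not, admits a modulus with $\liminf_{t\to0^+}\omega(t)\log\frac1t>\frac14$. Indeed, with the origin at a maximum point, $\Delta U=1+o(1)$ shows that $U>0$ almost everywhere and that the mean of $U$ over $|x|=r$ is $(1+o(1))r^2/4$. As $\omega_0'$ is convex near $0$, Jensen's inequality allows us to repeat the proof of (ii) with $\kappa=\frac12$.

**REMARK 2.** - Theorem 2 does not decide the case $\omega(t)\log\frac1t\to\frac\kappa2$. We do not know whether every modulus is admissible for every convex domain when $n\geq3$. Condition ($\beta$) covers, for example, balls and the set $\{\sum x_i^4<1\}$.

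## 3. An application

We finally return to $(P_\lambda)$ and to the function $\gamma(r)=\sup_{\|u\|^2=r}J(u)$. Near the origin and for weak solutions, the conclusions of [10] extend to all the moduli shown above to be admissible.

**THEOREM 4.** - *Let $\Omega$ and $\omega$ satisfy (a) of Theorem 1, or the hypotheses of Theorem 2 (i), or those of Theorem 3. Then there is $\lambda_1>0$ such that, for each $f\in\mathcal F_\omega$ and $\lambda\in[0,\lambda_1]$, problem $(P_\lambda)$ has exactly one weak solution. Moreover, for each such $f$ there is $\delta>0$ with the following properties:*

*(i) $\gamma$ is $C^1$ and strictly concave on $]0,\delta[$, with $\gamma'>0$;*

*(ii) for $r\in]0,\delta[$, the unique maximum of $J$ on $S_{\sqrt r}$ depends continuously on $r$ and solves $(P_\lambda)$ with $\lambda=\frac1{2\gamma'(r)}$;*

*(iii) this maximum is the only element of minimal norm of $J^{-1}(\gamma(r))$.*

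*On the other hand, if $\omega$ is not admissible for $\Omega$, there is $f\in\mathcal F_\omega$ such that $(P_\lambda)$ has at least two solutions for a sequence of values $\lambda\to0^+$.*

PROOF. In all three cases we have verified (2), so Proposition 2 provides $\lambda_1$ and the Lipschitzian branch $u_\lambda$. For small $\lambda>0$, $u_\lambda$ is the only global minimum of $\frac1{2\lambda}\|\cdot\|^2-J$. If $\lambda<\mu$, then $u_\lambda\neq u_\mu$, since $f(u_\lambda)>0$. Adding the two strict minimality inequalities, as in Proposition 1 of [10], we get $\|u_\lambda\|<\|u_\mu\|$.

Thus $\lambda\mapsto\|u_\lambda\|^2$ has a continuous, strictly increasing inverse $\lambda(r)$ near $0$. By Proposition 1, $u_{\lambda(r)}$ is the maximum of $J$ on $S_{\sqrt r}$ for $r$ less than some $\delta$. For almost every $\lambda$,
$$\frac d{d\lambda}J(u_\lambda)=\frac1\lambda\langle u_\lambda,\dot u_\lambda\rangle=\frac1{2\lambda}\frac d{d\lambda}\|u_\lambda\|^2 .$$
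Hence, for $0<r<r'<\delta$,
$$\frac1{2\lambda(r')}\leq\frac{\gamma(r')-\gamma(r)}{r'-r}\leq\frac1{2\lambda(r)},$$
which gives (i) and (ii).

If $J(u)=\gamma(r)$ and $\|u\|^2\leq r$, the strict monotonicity of $\gamma$ on $[0,\delta[$ forces $\|u\|^2=r$. So $u=u_{\lambda(r)}$, proving (iii).

The last assertion follows from Proposition 1, since minimization always provides a solution of $(P_\lambda)$ for small $\lambda$. $\triangle$
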